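# A SHORT CONVERGENCE PROOF FOR THE ON-LINE WAVELET ESTIMATE OF HAMMERSTEIN SYSTEM NONLINEARITY

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of the pointwise convergence and rate theorems for the on-line wavelet algorithm of Śliwiński (2010). It rests on a telescoping sum and one orthogonality inequality. The system is stable and has a locally bounded nonlinearity, an i.i.d. input with a bounded density, and an independent noise with bounded variance. Convergence requires a finite mean of the nonlinearity output and continuity at a point of positive input density. The rate requires a finite variance of that output and Hölder smoothness at the point. Each conclusion then holds if and only if the sample mean of the noise vanishes at the corresponding speed. The moment and noise conditions, tacit in the original proof, cannot be omitted.

**Keywords:** Hammerstein systems, on-line nonparametric identification, wavelet kernels, martingale differences, convergence rate.

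## 1. Introduction

This paper revisits the algorithm of Śliwiński (2010), which recovers the nonlinearity of a Hammerstein system from recursively updated wavelet coefficients and switches on finer scales as the data accumulate. Its convergence in probability and its rate $k^{-\nu/(2\nu+1)}$ were derived there coefficient by coefficient. That route has two costs:

- *Two bias terms.* A coefficient switched on late has missed the early data. The resulting errors must be summed over the scales and compared with the approximation error.
- *Correlated summands.* The dynamics makes the outputs dependent. The required variance bounds are imported from the off-line analysis of Hasiewicz *et al.* (2005).

Related estimates have a long history. Recursive kernel and orthogonal series density estimates are due to Wolverton and Wagner (1969) and Rutkowski (1980), respectively. Semirecursive kernel algorithms for Hammerstein systems were studied by Greblicki and Pawlak (1989; 2008, Chapter 4). Śliwiński *et al.* (2013) treated the Haar kernel and piecewise-Lipschitz nonlinearities. The customary analysis for these systems bounds the covariances of the summands lag by lag.

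The proof given here removes both costs:

- *The estimate is summed by measurements.* The scales then telescope, and each measurement contributes one value of the wavelet kernel. The bias becomes an average of ordinary kernel approximation errors.
- *The weights are centered.* The current input is independent of everything that disturbs the current output. The centered summands are therefore orthogonal, whatever the dynamics and the noise correlation, and no covariance has to be estimated.

Both devices have precedents. The passage between the coefficient and kernel forms of a recursive series estimate belongs to the approach of Rutkowski (1980), and is written out for independent data by Musta and Patilea (2026, Section 3.4.2). Splitting a regression error into a martingale and a sample mean of the disturbances is familiar from regression with long-memory errors (Mielniczuk and Wu, 2004; Kulik and Raimondo, 2009; see also Csörgő and Mielniczuk, 1999). The kernel approximation bound is standard (Härdle *et al.*, 1998, Chapter 8). Our contribution is to combine them into a proof that uses no result from these works, needs no decay estimate for wavelet coefficients, and identifies exactly which noises are admissible.

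## 2. Problem statement

The measurements $(x_k,y_k)$, $k=1,2,\dots$, come from the system

$$y_k=\sum_{r\ge0}\lambda_r\,m(x_{k-r})+z_k,$$

about which we assume the following:

1. The characteristic $m$ is measurable and locally bounded, and $E|m(x_1)|<\infty$.
2. The dynamics is stable, i.e., $\sum_r|\lambda_r|<\infty$.
3. The inputs $x_k$, $k\in\mathbb Z$, are i.i.d. with a bounded density $f$.
4. The noise process $\{z_k\}$ is independent of the input process, has zero mean, and satisfies $\sup_kEz_k^2<\infty$. It may be correlated and nonstationary.

The function to be estimated is $\mu=\lambda_0m+\zeta$, where $\zeta=Em(x_1)\sum_{r\ge1}\lambda_r$. We put $g=\mu f$ and write the output as

$$y_k=\mu(x_k)+\xi_k,\qquad \xi_k=d_k+z_k,\qquad d_k=\sum_{r\ge1}\lambda_r\,[m(x_{k-r})-Em(x_1)].\tag{1}$$

The disturbance $\xi_k$ is a function of the noise and of the inputs *preceding* $x_k$. A bar denotes a running average, e.g., $\bar z_k=k^{-1}\sum_{i=1}^kz_i$. The symbol $O_P$ denotes order in probability.

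**Remark 1.** These are the assumptions of Śliwiński (2010), with the integrability needed to define $\zeta$ made explicit. If the system is memoryless ($\lambda_r=0$ for $r\ge1$), put $\zeta=d_k=0$. No moment of $m(x_1)$ is then needed anywhere below.

## 3. On-line algorithm

Let $\varphi$ and $\psi$ be the scaling function and the wavelet of an orthonormal multiresolution analysis of $L^2(\mathbb R)$. Both are bounded, right-continuous and supported in $[0,s]$, and $\psi$ is orthogonal to the polynomials of degree less than $p$, where $p\ge1$. The Haar and Daubechies families are examples (Daubechies, 1992, Chapter 6). Write $\varphi_{jn}(x)=2^{j/2}\varphi(2^jx-n)$, and likewise $\psi_{jn}$.

Fix an initial scale $M\ge0$, a number $c>1$, and the thresholds

$$\kappa_j=2^{cj},\qquad j\ge M.$$

All empirical coefficients start from zero. The scaling coefficients are updated for every $k\ge1$:

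$$\begin{bmatrix}\hat\alpha^{(k)}_{Mn}\\ \hat a^{(k)}_{Mn}\end{bmatrix}=\frac{k-1}{k}\begin{bmatrix}\hat\alpha^{(k-1)}_{Mn}\\ \hat a^{(k-1)}_{Mn}\end{bmatrix}+\frac{\varphi_{Mn}(x_k)}{k}\begin{bmatrix}y_k\\1\end{bmatrix}.\tag{2a}$$

The wavelet coefficients of scale $j$ stay at zero while $k\le\kappa_j$. For $k>\kappa_j$,

$$\begin{bmatrix}\hat\beta^{(k)}_{jn}\\ \hat b^{(k)}_{jn}\end{bmatrix}=\frac{k-1}{k}\begin{bmatrix}\hat\beta^{(k-1)}_{jn}\\ \hat b^{(k-1)}_{jn}\end{bmatrix}+\frac{\psi_{jn}(x_k)}{k}\begin{bmatrix}y_k\\1\end{bmatrix}.\tag{2b}$$

The estimate is $\hat\mu^{(k)}(x)=\hat g^{(k)}(x)/\hat f^{(k)}(x)$, taken as zero if the denominator vanishes, where

$$\begin{bmatrix}\hat g^{(k)}(x)\\ \hat f^{(k)}(x)\end{bmatrix}=\sum_n\varphi_{Mn}(x)\begin{bmatrix}\hat\alpha^{(k)}_{Mn}\\ \hat a^{(k)}_{Mn}\end{bmatrix}+\sum_{j\ge M}\sum_n\psi_{jn}(x)\begin{bmatrix}\hat\beta^{(k)}_{jn}\\ \hat b^{(k)}_{jn}\end{bmatrix}.\tag{3}$$

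The index $n$ runs over all integers, and only finitely many terms are nonzero.

The analysis starts from another expression for (3), derived in the Appendix. Let

$$\vartheta_j(x,u)=\sum_n\varphi_{jn}(x)\varphi_{jn}(u),\qquad K_i=\min\{j\ge M:\kappa_j\ge i\}.$$

Then

$$\begin{bmatrix}\hat g^{(k)}(x)\\ \hat f^{(k)}(x)\end{bmatrix}=\frac1k\sum_{i=1}^kw_i\begin{bmatrix}y_i\\1\end{bmatrix},\qquad w_i=\vartheta_{K_i}(x,x_i).\tag{4}$$

Thus the algorithm is exactly a semirecursive kernel estimate, in which each measurement keeps the resolution that was in force when it arrived.

### 3.1. Algorithm properties

The first theorem concerns convergence.

**Theorem 1.** *Suppose that Assumptions 1–4 are satisfied and $c>1$. Let $f$ and $g$ be continuous at $x$, with $f(x)>0$. Then*

$$\hat\mu^{(k)}(x)-\mu(x)-\bar z_k\to0\quad\text{in probability}.$$

*In particular, $\hat\mu^{(k)}(x)\to\mu(x)$ in probability if and only if $\bar z_k\to0$ in probability.*

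The second theorem gives the rate. We say that $h$ has Hölder exponent $\gamma>0$ at $x$ if $h(u)=P(u)+O(|u-x|^\gamma)$ as $u\to x$, for a polynomial $P$ with $P(x)=h(x)$.

**Theorem 2.** *Suppose that Assumptions 1–4 are satisfied and $Em^2(x_1)<\infty$. Let $\mu$ and $f$ have Hölder exponents $\nu_\mu$ and $\nu_f$ at $x$, with $f(x)>0$. Put $\nu=\min\{\nu_\mu,\nu_f,p\}$ and $c=2\nu+1$. Then*

$$\hat\mu^{(k)}(x)=\mu(x)+\bar z_k+O_P\big(k^{-\nu/(2\nu+1)}\big).$$

*In particular, $\hat\mu^{(k)}(x)=\mu(x)+O_P(k^{-\nu/(2\nu+1)})$ if and only if $\bar z_k=O_P(k^{-\nu/(2\nu+1)})$.*

*Proof.* Both theorems are proved in the Appendix. ∎

**Remark 2.** With $\rho_r=\sup_i|Ez_iz_{i+r}|$ we have $E\bar z_k^2\le2k^{-1}\sum_{r=0}^{k-1}\rho_r$. Hence $\rho_r\to0$ suffices for the noise condition of Theorem 1, and $\rho_r=O(r^{-2\nu/(2\nu+1)})$ suffices for that of Theorem 2. This covers white noise, noise with summable covariances, and a range of long-memory noises.

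**Remark 3.** The statements in Śliwiński (2010) mention neither $\bar z_k$ nor $Em^2(x_1)$. Read literally they are false, as Section 3.2 shows. The proof given there, however, uses the bound $\operatorname{var}\hat\alpha^{(k)}_{Mn}\le C/k$, and this bound implies our conditions.

To see this, choose $n$ with $a=E\varphi_{Mn}(x_1)\ne0$. Such an $n$ exists because $E\int\vartheta_M(x_1,u)\,du=1$ by (7) below. For $r\ge1$, (1) gives

$$E[\hat\alpha^{(k)}_{Mn}\mid\{z_i\}]=\text{const}+a\bar z_k,\qquad E[\hat\alpha^{(1)}_{Mn}\mid x_{1-r}]=\text{const}+a\lambda_r\,m(x_{1-r}).$$

Conditioning does not increase variance. So the bound forces $E\bar z_k^2=O(1/k)$ and, unless the system is memoryless, $Em^2(x_1)<\infty$. Theorems 1 and 2 therefore cover every case to which the original argument applies.

### 3.2. Illustration of the assumptions

The two examples below play no part in the proofs.

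**Example 1.** Let all $z_k$ equal one random sign $z$, independent of the input. Assumption 4 holds, yet by Theorem 1 the estimate tends to $\mu(x)+z$. Some restriction on the noise correlation is thus unavoidable. ♦

**Example 2.** The rate can fail if $Em^2(x_1)=\infty$. Take a noiseless system with $\lambda_0=\lambda_1=1$ and all other $\lambda_r$ equal to zero. Let $f$ be the standard Cauchy density, and let

$$m(u)=\operatorname{sgn}(u)\max\{|u|^{2/3}-1,\,0\}.$$

Assumptions 1–4 hold, $\mu=m$, and $P(|m(x_1)|>t)$ is of exact order $t^{-3/2}$. Use Haar wavelets with $M=0$ and $x=1/3$, so that $\nu=1$, $c=3$ and $\mu(x)=0$.

The weight $w_i$ equals $2^{K_i}$ when $x_i$ lies in the dyadic cell of length $2^{-K_i}$ containing $x$, and is zero otherwise. Since $m$ vanishes on that cell, (4) becomes $k\hat g^{(k)}(x)=\sum_{i\le k}w_im(x_{i-1})$.

For even $i\in(k/2,k]$, the events $\{w_i\ne0,\ |m(x_{i-1})|>k^{4/9}\}$ are independent. Each has probability at least a constant times $k^{-1/3}k^{-2/3}=1/k$. Hence, with probability bounded away from zero, some summand exceeds $(k/2)^{1/3}k^{4/9}$ in modulus.

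Given all the $w_i$ and $|m(x_i)|$, the signs of the nonzero $m(x_i)$ are independent and symmetric. So, with conditional probability at least $1/2$, the sum is no smaller in modulus than its largest term. Since $\hat f^{(k)}(x)\to f(x)$ in probability (see the Appendix), $|\hat\mu^{(k)}(x)|$ exceeds a positive constant times $k^{-2/9}$ with probability bounded away from zero. It is therefore not $O_P(k^{-1/3})$. ♦

## 4. Final remarks

The convergence and the rate of the algorithm follow from the kernel form (4) and the orthogonality lemma in the Appendix. The zero initialization of late coefficients needs no separate treatment. The dynamics enters the bounds only through $\sum_r|\lambda_r|$, and the noise correlation only through $\bar z_k$.

The original bias bounds presuppose a positive Hölder exponent, and the original variance bounds a finite second moment. Theorem 1 is obtained here from continuity at one point and a first moment of $m(x_1)$.

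## References

Csörgő, S. and Mielniczuk, J. (1999). Random-design regression under long-range dependent errors, *Bernoulli* **5**(2): 209–224.

Daubechies, I. (1992). *Ten Lectures on Wavelets*, SIAM, Philadelphia, PA.

Greblicki, W. and Pawlak, M. (1989). Recursive nonparametric identification of Hammerstein systems, *Journal of the Franklin Institute* **326**(4): 461–481.

Greblicki, W. and Pawlak, M. (2008). *Nonparametric System Identification*, Cambridge University Press, New York, NY.

Härdle, W., Kerkyacharian, G., Picard, D. and Tsybakov, A. (1998). *Wavelets, Approximation, and Statistical Applications*, Springer, New York, NY.

Hasiewicz, Z., Pawlak, M. and Śliwiński, P. (2005). Nonparametric identification of non-linearities in block-oriented complex systems by orthogonal wavelets with compact support, *IEEE Transactions on Circuits and Systems I* **52**: 427–442.

Kulik, R. and Raimondo, M. (2009). Wavelet regression in random design with heteroscedastic dependent errors, *Annals of Statistics* **37**(6A): 3396–3430.

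Mielniczuk, J. and Wu, W.B. (2004). On random-design model with dependent errors, *Statistica Sinica* **14**(4): 1105–1126.

Musta, E. and Patilea, V. (2026). Anytime-valid inference for conditional hazard and survival functions with streaming data, arXiv:2611.22477.

Rutkowski, L. (1980). Sequential estimates of probability densities by orthogonal series and their application in pattern classification, *IEEE Transactions on Systems, Man, and Cybernetics* **10**(12): 918–920.

Śliwiński, P. (2010). On-line wavelet estimation of Hammerstein system nonlinearity, *International Journal of Applied Mathematics and Computer Science* **20**(3): 513–523.

Śliwiński, P., Hasiewicz, Z. and Wachel, P. (2013). A simple scheme for semi-recursive identification of Hammerstein system nonlinearity by Haar wavelets, *International Journal of Applied Mathematics and Computer Science* **23**(3): 507–520.

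Wolverton, C.T. and Wagner, T.J. (1969). Asymptotically optimal discriminant functions for pattern classification, *IEEE Transactions on Information Theory* **15**(2): 258–265.

## Appendix

## Proofs of Theorems

The point $x$ is fixed, $\|\cdot\|_q$ is the $L^q$ norm of a random variable, and $C$ denotes constants independent of $i$, $j$ and $k$. We use three textbook properties of the wavelet kernel:

$$\vartheta_{j+1}(x,u)=\vartheta_j(x,u)+\sum_n\psi_{jn}(x)\psi_{jn}(u),\tag{5}$$

$$|\vartheta_j(x,u)|\le C\,2^j\,\mathbf 1\{|u-x|\le s2^{-j}\},\tag{6}$$

$$\int\vartheta_j(x,u)P(u)\,du=P(x)\quad\text{for polynomials }P\text{ of degree less than }p.\tag{7}$$

For completeness, here is why they hold. The two sides of (5) are kernels of the same orthogonal projection. The sum in (6) has at most $s+1$ nonzero terms, each of order $2^j$. By (5) and the vanishing moments, the integral in (7) does not depend on $j$. As $j\to\infty$ it tends to $P$ locally in $L^2$, by (6) and the completeness of the basis. Right-continuity makes (5) and (7) valid everywhere rather than almost everywhere.

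**Kernel form.** Multiplied by $k$, the recursions (2) are running sums. The $i$-th measurement enters the sums of scale $j$ exactly when $\kappa_j<i$, that is, when $j<K_i$. By (5), its total weight in $k$ times (3) is

$$\vartheta_M(x,x_i)+\sum_{M\le j<K_i}\sum_n\psi_{jn}(x)\psi_{jn}(x_i)=\vartheta_{K_i}(x,x_i)=w_i.$$

This proves (4). By the definition of $K_i$, we also have $i^{1/c}\le2^{K_i}\le2^{M+1}i^{1/c}$.

**A single measurement.** Put

$$F_i=w_i-f(x),\qquad G_i=w_i\mu(x_i)-g(x).$$

Each is a bounded function of $x_i$ alone. Since $f$ is bounded and $\mu$ is locally bounded, (6) gives

$$E|F_i|\le C,\qquad EF_i^2+EG_i^2\le C\,i^{1/c}.\tag{8}$$

The means $EF_i$ and $EG_i$ equal $\int\vartheta_{K_i}(x,u)h(u)\,du-h(x)$ for $h=f$ and $h=g$, respectively. For any polynomial $P$ of degree less than $p$ with $P(x)=h(x)$, (7) and (6) yield

$$\Big|\int\vartheta_{K_i}(x,u)h(u)\,du-h(x)\Big|=\Big|\int\vartheta_{K_i}(x,u)[h(u)-P(u)]\,du\Big|\le C\sup_{|u-x|\le s\,i^{-1/c}}|h(u)-P(u)|.$$

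Define

$$e_i=|EF_i|+|EG_i|,\qquad \delta_k=k^{-(c-1)/(2c)}+\bar e_k.$$

- In Theorem 1, take $P\equiv h(x)$. Continuity gives $e_i\to0$, and so $\delta_k\to0$.
- In Theorem 2, both $f$ and $g=\mu f$ have exponent $\nu$ at $x$. Take their approximating polynomials and discard the powers of $u-x$ of degree at least $\nu$. What remains has degree less than $p$, so $e_i=O(i^{-\nu/c})$. Since $(c-1)/(2c)=\nu/c<1$, we get $\delta_k=O(k^{-\nu/(2\nu+1)})$.

**Orthogonality.** The dependence between the outputs is handled by the following inequality.

**Lemma.** *Let each $\eta_i$ be a function of the noise process and of $x_{i-1},x_{i-2},\dots$, with $\|\eta_i\|_2\le A$. Let $\{H_i\}$ be either $\{F_i\}$ or $\{G_i\}$. Then*

$$\Big\|\frac1k\sum_{i=1}^k\eta_iH_i\Big\|_2\le CA\,\delta_k,$$

*where $C$ does not depend on $\{\eta_i\}$ or $A$.*

*Proof.* The factor $H_i-EH_i$ has mean zero and is independent of $(\eta_1,\dots,\eta_i,H_1,\dots,H_{i-1})$. The variables $\eta_i(H_i-EH_i)$ are therefore orthogonal, with second moments at most $A^2EH_i^2$. Hence

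$$\Big\|\sum_{i=1}^k\eta_iH_i\Big\|_2\le A\Big(\sum_{i=1}^kEH_i^2\Big)^{1/2}+A\sum_{i=1}^k|EH_i|.$$

Apply (8) and divide by $k$. ∎

**Estimation error.** Let $R_k=k^{-1}\sum_{i\le k}\xi_iF_i$. By (1) and (4),

$$\hat f^{(k)}(x)=f(x)+\bar F_k,\qquad \hat g^{(k)}(x)=g(x)+f(x)\bar\xi_k+\bar G_k+R_k.$$

Whenever the denominator is nonzero, it follows that

$$\hat\mu^{(k)}(x)-\mu(x)-\bar z_k=\bar d_k+\frac{R_k+\bar G_k-[\mu(x)+\bar\xi_k]\,\bar F_k}{f(x)+\bar F_k}.\tag{9}$$

The Lemma with $\eta_i=1$ shows that $\bar F_k$ and $\bar G_k$ are $O_P(\delta_k)$. In particular, the denominator tends in probability to $f(x)>0$. Also $E|\bar\xi_k|\le C$, so the product $[\mu(x)+\bar\xi_k]\bar F_k$ is $O_P(\delta_k)$.

Only $\bar d_k$ and $R_k$ remain. For the former, the triangle inequality over the lags in (1) and the stationarity of the input give, for $q=1,2$,

$$\|\bar d_k\|_q\le\Big(\sum_{r\ge1}|\lambda_r|\Big)\,\Big\|\frac1k\sum_{i=1}^k[m(x_i)-Em(x_1)]\Big\|_q.\tag{10}$$

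*Proof of Theorem 2.* Since $Em^2(x_1)<\infty$, (10) gives $\|\bar d_k\|_2=O(k^{-1/2})$, and (1) gives $\|\xi_i\|_2\le C$. The Lemma with $\eta_i=\xi_i$ yields $R_k=O_P(\delta_k)$. The right side of (9) is thus $O_P(k^{-\nu/(2\nu+1)})$. ∎

*Proof of Theorem 1.* By (10) and the law of large numbers in $L^1$, $\|\bar d_k\|_1\to0$. For $T>0$, apply the Lemma to $\eta_i=z_i+d_i\mathbf 1\{|d_i|\le T\}$. The remainder $\xi_i-\eta_i$ is independent of $F_i$, and $E|F_i|\le C$. Hence

$$E|R_k|\le C(1+T)\,\delta_k+C\,E\big[|d_1|\mathbf 1\{|d_1|>T\}\big],$$

with $C$ independent of $T$. Let $k\to\infty$ and then $T\to\infty$. As $d_1$ is integrable, $E|R_k|\to0$, and the right side of (9) tends to zero in probability. ∎
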